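\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Mh}{\widehat M}
\newcommand{\Loss}{\mathcal L}
\newcommand{\Hel}{\mathrm{Hel}}

\title{On the Optimal Planning Horizon Under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that plans in an approximate model must decide how far ahead to look. Lefebvre and Durand bound the resulting planning loss in fully observable problems, using structural parameters and an unspecified estimation error. We sharpen their bound to the exact worst case, and we extend it to every finite partially observable problem with an explicit dependence on the model error. In this extension, the agent shortens its memory along with its horizon. When the model has Hellinger error $\eta$ and optimal values vary by at most $\kappa$ across beliefs, we determine this agent's worst-case loss, up to constants, at every discount factor. A horizon of order $\sqrt\kappa/\eta$ gives a per-step loss of order $\eta\sqrt\kappa$, however long the evaluation horizon. No planner has a better worst-case rate, and the horizon can be selected without knowing $\kappa$.
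\end{abstract}

\section{Introduction}

Applications of Reinforcement Learning (RL) often combine three difficulties: the system must perform well over a long period, its model is estimated from limited data, and its state is only partly observed. A common response is to plan with a smaller discount factor than the one used for evaluation. This introduces a bias, but limits how far model errors propagate.

\citet{jiang2015} formalized this trade-off for Markov Decision Processes (MDPs), and \citet{jiang2016} related the bias to structural parameters. Theorem~1 of \citet{lefebvre2025} bounds the whole planning loss with such parameters. It applies to MDPs and leaves the estimation error as an unknown, so it does not identify a good horizon. Sharp estimation rates are now available for MDPs \citep{zurek2026}. For Partially Observable MDPs (POMDPs), the quantitative guarantees we know of either deteriorate with the evaluation horizon or assume that the filter contracts \citep{lee2023,cai2024,demirci2025}.

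\paragraph{Contributions}
We first replace the bound of \citet{lefebvre2025} by the best possible one in the same parameters (Thm.~\ref{thm:mdp}). Our main result extends the bound to all finite POMDPs and makes its variance term explicit, with no mixing or observability assumption (Thm.~\ref{thm:main}). It concerns a planner that occasionally erases its history, and that coincides with the usual shallow planner on MDPs. Reducing the discount factor without erasing the history can fail completely (Prop.~\ref{prop:fail}). We then prove a matching lower bound at every discount factor, which identifies the optimal horizon and the minimax loss over all planners (Thm.~\ref{thm:tight}). Finally, we select the horizon from the approximate model and derive finite-sample rates (Cor.~\ref{cor:select} and~\ref{cor:samples}).

\section{Fully Observable Setting}

Consider a finite MDP $M=(\mathcal S,\mathcal A,P,R)$ with rewards $r_t=R(S_t,A_t)\in[0,R_{\max}]$. We write $V^\pi_{M,\gamma}(s)=\E_\pi[\sum_{t\ge0}\gamma^tr_t\mid S_0=s]$, and let $\pi^*_{M,\gamma}$ be an optimal deterministic policy, with value $V^*_{M,\gamma}$. Appendix~A lists the notation.

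\paragraph{Evaluation Discount Factor}
Policies are evaluated with a discount factor $\beta\in(0,1)$ and computed with some $\gamma\in[0,\beta]$. The corresponding horizons are $H=1/(1-\beta)$ and $h=1/(1-\gamma)$. \citet{lefebvre2025} take $\beta$ to be the Blackwell discount factor $\gamma_{Bw}$, beyond which the optimal policy no longer changes \citep{grand2023}. Our upper bounds hold for every $\beta$.

\paragraph{Planning Loss}
Given an approximate model $\Mh$, the agent follows $\hat\pi=\pi^*_{\Mh,\gamma}$ and loses $\|V^*_{M,\beta}-V^{\hat\pi}_{M,\beta}\|_\infty$.

\begin{definition}[Structural parameters \citep{jiang2016,lefebvre2025}]\label{def:params}
The value-function variation, the estimation error and the three action variations are
\begin{align*}
\kappa_{M,\gamma}&=\max_{s,s'}|V^*_{M,\gamma}(s)-V^*_{M,\gamma}(s')|,
\qquad \hat\epsilon=\|V^*_{M,\gamma}-V^{\hat\pi}_{M,\gamma}\|_\infty,\\
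\delta_M&=\max_{s,a,a'}\|P(\cdot|s,a)-P(\cdot|s,a')\|_1,\\
\delta_{M,\gamma}&=\max_s\|P(\cdot|s,\pi^*_{M,\gamma}(s))-P(\cdot|s,\pi^*_{M,\beta}(s))\|_1,\\
\hat\delta_{M,\gamma}&=\max_s\|P(\cdot|s,\pi^*_{M,\gamma}(s))-P(\cdot|s,\hat\pi(s))\|_1.
\end{align*}
\end{definition}

Let $F(\delta)=\frac{\delta/2}{1-\beta(1-\delta/2)}$. This function is increasing and strictly concave on $[0,2]$, with $F(0)=0$ and $F(2)=1$. Theorem~1 of \citet{lefebvre2025} reads
\begin{equation}\label{eq:old}
\|V^*_{M,\beta}-V^{\hat\pi}_{M,\beta}\|_\infty\le
\kappa_{M,\gamma}\frac{\beta-\gamma}{1-\beta}\Big(F(\delta_{M,\gamma})+F(\hat\delta_{M,\gamma})\Big)+\hat\epsilon\,\frac{1-\gamma}{1-\beta}.
\end{equation}

\subsection{Sharpening the Bound}

Eq.~\ref{eq:old} compares both $\pi^*_{M,\beta}$ and $\hat\pi$ with $\pi^*_{M,\gamma}$. Comparing them directly removes all of its slack (see Appendix~B).

\begin{theorem}[Exact worst case]\label{thm:mdp}
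With $\bar\delta=\min\{2,\delta_{M,\gamma}+\hat\delta_{M,\gamma}\}$,
\begin{equation}\label{eq:mdp}
\|V^*_{M,\beta}-V^{\hat\pi}_{M,\beta}\|_\infty\le
\kappa_{M,\gamma}\frac{\beta-\gamma}{1-\beta}F(\bar\delta)+\hat\epsilon\,\frac{1-\gamma}{1-\beta}.
\end{equation}
The inequality also holds with $hR_{\max}-\hat\epsilon$ in place of $\kappa_{M,\gamma}$.

Conversely, prescribe any $\gamma<\beta$, any $\kappa_{M,\gamma},\hat\epsilon>0$ and any $\delta_{M,\gamma},\hat\delta_{M,\gamma}\in(0,2]$, leaving $R_{\max}$ free. Over four-state pairs $(M,\Mh)$ with these parameters and $\gamma_{Bw}=\beta$, the supremum of the planning loss equals the right side of Eq.~\ref{eq:mdp}.
\end{theorem}

When both action variations are positive, $F(\bar\delta)<F(\delta_{M,\gamma})+F(\hat\delta_{M,\gamma})$, and the ratio tends to $1/2$ as $\beta\to1$. The second form of the bound never exceeds the bound $\frac{\beta-\gamma}{1-\beta}hR_{\max}+\hat\epsilon$ of \citet{jiang2015}, whereas Eq.~\ref{eq:old} needs a condition on $\hat\epsilon$ for this. By the converse, further progress requires other parameters or a wider setting.

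\section{Planning Loss Under Partial Observability}

From now on, $R_{\max}=1$ and $M$ is a finite POMDP. Before choosing $A_t$, the agent sees $O_t\sim\mathbb O(\cdot|S_t)$ in a set $\Omega$. Policies may be randomized and may use the whole history. The history may include past rewards, as in \citet{lefebvre2025}, or hide them. Our results hold under either convention unless we say otherwise.

A prior $b$ is the law of $S_0$ before $O_0$ is seen. We write $V^\pi_{M,\gamma}(b)=\sum_sb(s)V^\pi_{M,\gamma}(s)$ and $V^*_{M,\gamma}(b)=\max_\pi V^\pi_{M,\gamma}(b)$. Thus $V^*_{M,\gamma}(s)$ is the value of an agent that is told the initial state only. We measure the planning loss per step:
\[
\Loss_M(\pi,b)=(1-\beta)\big(V^*_{M,\beta}(b)-V^\pi_{M,\beta}(b)\big)\in[0,1].
\]

One might hope to apply Thm.~\ref{thm:mdp} to beliefs, using the inequality $\delta^\phi_M\le\delta^{\mathcal S}_M$ between belief-level and state-level action variations in Theorem~2 of \citet{lefebvre2025}. That inequality does not hold in general. Take two equally likely absorbing states, a single observation, and observed rewards. A safe action pays $2/3$, and a risky action pays $1$ in one state and $0$ in the other. Actions do not affect the state, so $\delta^{\mathcal S}_M=0$. The posterior is a sufficient statistic with three values, and only the risky action moves it, so $\delta^\phi_M=2$. Moreover, the myopic agent always plays safe, which is suboptimal for $\beta>1/2$. A valid bound must therefore account for the value of information.

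\subsection{Structural Parameters for POMDPs}

We keep $\delta_M$ as the action variation of the hidden transitions.

\begin{definition}[Value variation and cost of forgetting]\label{def:pomdp}
For a POMDP $M$, let
\[
\kappa_{M,\gamma}=\max_{b,b'}|V^*_{M,\gamma}(b)-V^*_{M,\gamma}(b')|,\qquad
\iota_{M,\gamma}=\min_\pi\max_s\big(V^*_{M,\gamma}(s)-V^\pi_{M,\gamma}(s)\big),
\]
where $b,b'$ range over all priors. A \emph{restart policy} $\sigma_{M,\gamma}$ attains the minimum, with ties broken by maximizing $\sum_sV^\pi_{M,\gamma}(s)$.
\end{definition}

We always have $0\le\iota_{M,\gamma}\le\kappa_{M,\gamma}\le2\kappa_{M,\beta}$ (Appendix~C). Under full observability, $\iota_{M,\gamma}=0$ and $\kappa_{M,\gamma}$ agrees with Def.~\ref{def:params}. If some policy is within $\Delta$ of the fully informed optimum at every state, then $\iota_{M,\gamma}\le\Delta$, and $\kappa_{M,\gamma}$ exceeds its fully observable counterpart by at most $\Delta$. The value variation can be far smaller than the horizon. For example, it is at most $D$ if every policy reaches a fixed recognizable state within $D$ expected steps from any start (Appendix~F).

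\begin{definition}[Model accuracy]
Let $\Hel^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. A model $\Mh$ with the same spaces and reward function as $M$ is \emph{$\eta$-accurate} if
\[
\max_{s,a}\Hel^2\big(P(\cdot|s,a),\widehat P(\cdot|s,a)\big)+\max_s\Hel^2\big(\mathbb O(\cdot|s),\widehat{\mathbb O}(\cdot|s)\big)\le\eta^2.
\]
\end{definition}

\subsection{Bounding the Bias}

In a POMDP, model errors also enter through the past, because they accumulate in the agent's belief. Reducing the discount factor does not prevent this (see Appendix~F).

\begin{proposition}[Discounting alone can fail]\label{prop:fail}
For every $\eta\in(0,1]$, there are a three-state POMDP $M$ with $\sup_\beta\kappa_{M,\beta}\le4$, an $\eta$-accurate model $\Mh$ and a prior $b$ with the following property. For all $0<\gamma\le\beta<1$, every policy $\pi$ maximizing $V^\pi_{\Mh,\gamma}(b)$ satisfies
\[
\Loss_M(\pi,b)\ge\frac{\eta^2(H-1)}{2+\eta^2(H-1)}-\eta^2.
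\]
\end{proposition}

The right side tends to $1-\eta^2$ as $H$ grows. We therefore let $\gamma$ control the memory as well.

\begin{definition}[Shallow planning with restarts]\label{def:planner}
Given $\Mh$ and $b$, the policy $\hat\pi_\gamma$ begins by following a maximizer $\hat\pi^b$ of $V^\pi_{\Mh,\gamma}(b)$. At each time $t\ge1$, just before seeing $O_t$ and independently with probability $1-\gamma/\beta$, it erases its history and starts a fresh copy of $\hat\sigma=\sigma_{\Mh,\gamma}$.
\end{definition}

For $\gamma=\beta$, this is ordinary planning in $\Mh$. The estimation error now becomes
\[
\hat\epsilon=\max\Big\{V^*_{M,\gamma}(b)-V^{\hat\pi^b}_{M,\gamma}(b),\ \max_s\big(V^*_{M,\gamma}(s)-V^{\hat\sigma}_{M,\gamma}(s)\big)-\iota_{M,\gamma}\Big\}.
\]
If both models are fully observable, we may take $\hat\pi^b=\hat\sigma=\pi^*_{\Mh,\gamma}$. Restarts then have no effect, and we recover the policy and the error of Def.~\ref{def:params}.

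\begin{proposition}[Structural bound]\label{prop:bias}
For every $\gamma\in[0,\beta]$ and every prior $b$,
\[
\Loss_M(\hat\pi_\gamma,b)\le(\beta-\gamma)\big(\kappa_{M,\gamma}F(\delta_M)+\iota_{M,\gamma}\big)+(1-\gamma)\hat\epsilon.
\]
\end{proposition}

The bias has one part due to control of the hidden state and one part due to information. The proof is in Appendix~C.

\subsection{Bounding the Variance}

A direct comparison of trajectory laws gives $(1-\gamma)\hat\epsilon=O(\eta\sqrt h)$. Our aim is to replace $h$ by $\kappa_{M,\gamma}$. The difficulty is that $\kappa_{M,\gamma}$ only constrains optimal values. Conditionally on the hidden state, an agent with a mistaken belief can still lose an amount of order $h$.

We use a one-sided property instead. Over any window, and conditionally on any past, no policy beats the rate $(1-\gamma)\max_bV^*_{M,\gamma}(b)$ by more than $\kappa_{M,\gamma}$ in expected total reward. This bounds the second moment of a policy's shortfall in terms of its mean, and leads to the following result.

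\begin{lemma}[Simulation]\label{lem:sim}
Let $\Mh$ be $\eta$-accurate and let $\bar V=\max_bV^*_{M,\gamma}(b)$. For every policy $\pi$ and prior $b$,
\[
\big|V^\pi_{\Mh,\gamma}(b)-V^\pi_{M,\gamma}(b)\big|\le4h\eta\sqrt{\bar V-V^\pi_{M,\gamma}(b)+2\kappa_{M,\gamma}+\tfrac12}+2h^2\eta^2.
\]
\end{lemma}

Since this holds for all policies at once, it applies to those computed from $\Mh$.

\begin{lemma}[Variance]\label{lem:var}
If $\Mh$ is $\eta$-accurate, then $\hat\epsilon\le30h\eta\sqrt{1+\kappa_{M,\gamma}}+80h^2\eta^2$.
\end{lemma}

These lemmas are proved in Appendices~D and~E.

\subsection{A General Bound on the Planning Loss}

Substituting Lem.~\ref{lem:var} into Prop.~\ref{prop:bias} proves our main result.

\begin{theorem}[Planning loss]\label{thm:main}
For every finite POMDP $M$, every $\eta$-accurate model $\Mh$, every prior $b$ and every $\gamma\in[0,\beta]$,
\[
\Loss_M(\hat\pi_\gamma,b)\le
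\underbrace{(\beta-\gamma)\big(\kappa_{M,\gamma}F(\delta_M)+\iota_{M,\gamma}\big)}_{\text{bias}}
+\underbrace{30\eta\sqrt{1+\kappa_{M,\gamma}}+\frac{80\eta^2}{1-\gamma}}_{\text{variance}}.
\]
\end{theorem}

Unlike Eq.~\ref{eq:old}, the right side contains no quantity that depends on the learned policy. For a fixed value variation, the planning horizon enters the variance only at second order in the model error.

\section{Choosing the Planning Horizon}

We write $c,C$ for positive absolute constants, and $\asymp$ for equality up to such constants. Consider all triples $(M,\Mh,b)$ in which $\kappa_{M,\beta}\le\bar\kappa$ and $\Mh$ is $\eta$-accurate. Let $W(\gamma)$ be the supremum of $\Loss_M(\hat\pi_\gamma,b)$ over these triples. Let $W^*$ be the infimum of the same worst-case loss over all maps from $(\Mh,b)$ to policies. Such policies may keep learning after deployment.

\begin{theorem}[Optimal horizon]\label{thm:tight}
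For all $4\le\bar\kappa\le H$, $\eta\in(0,1]$ and $\gamma\in[0,\beta]$,
\[
W(\gamma)\asymp\min\Big\{1,\ (\beta-\gamma)\bar\kappa+\eta\sqrt{\bar\kappa}+\frac{\eta^2}{1-\gamma}\Big\},
\qquad W^*\asymp\min\{1,\eta\sqrt{\bar\kappa}\}.
\]
In particular, $W(\gamma)\asymp W^*$ when $h=\min\{H,\sqrt{\bar\kappa}/\eta\}$.
\end{theorem}

The proof is in Appendix~F. With $h^*=\sqrt{\bar\kappa}/\eta$ and $h\le H/2$, the theorem gives
\[
W(\gamma)\asymp\min\big\{1,\ \eta\sqrt{\bar\kappa}\,(h^*/h+h/h^*)\big\}.
\]
The worst-case loss itself, and not only its upper bound, is therefore U-shaped in the horizon.

\paragraph{Selection From the Model}
\citet{lefebvre2025} suggest automatic selection of the discount factor as a direction for future work. Given the accuracy $\eta$, it suffices to minimize a simplified form of our bound in $\Mh$. Define
\[
U_M(\gamma)=(\beta-\gamma)(1+\kappa_{M,\gamma})+\eta\sqrt{1+\kappa_{M,\gamma}}+\frac{\eta^2}{1-\gamma}.
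\]

\begin{corollary}[Horizon selection]\label{cor:select}
Let $\Mh$ be $\eta$-accurate with $\eta>0$, and let $\hat\gamma$ minimize $U_{\Mh}$ on $[0,\beta]$. For every prior $b$,
\[
\Loss_M(\hat\pi_{\hat\gamma},b)\le C\min_{\gamma\in[0,\beta]}U_M(\gamma)
\qquad\text{and}\qquad
\Loss_M(\hat\pi_{\hat\gamma},b)\le C\eta\sqrt{1+\kappa_{M,\beta}}.
\]
\end{corollary}

\paragraph{Models Estimated From Samples}
Suppose that $|\mathcal S|,|\Omega|\le N$, and that a simulator provides $n\ge1$ independent draws from each $P(\cdot|s,a)$ and each $\mathbb O(\cdot|s)$. The state remains hidden at deployment.

\begin{corollary}[Finite samples]\label{cor:samples}
Let $\alpha\in(0,1)$, and apply Cor.~\ref{cor:select} to the empirical model with $\eta^2=\frac4n\big(N+\ln(2N|\mathcal A|/\alpha)\big)$. With probability at least $1-\alpha$, for all $\beta$ and $b$,
\[
\Loss_M(\hat\pi_{\hat\gamma},b)\le C\sqrt{\frac{(1+\kappa_{M,\beta})\big(N+\ln(|\mathcal A|/\alpha)\big)}{n}}.
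\]
Conversely, let $N\ge5$ and $4\le\bar\kappa\le H$, and suppose that rewards are hidden or that $H\le n$. Every learner has expected loss at least $c\min\{1,\sqrt{\bar\kappa N/n}\}$ for some prior and some two-action POMDP with $|\mathcal S|,|\Omega|\le N$ and $\kappa_{M,\beta}\le\bar\kappa$.
\end{corollary}

Both corollaries are proved in Appendix~G.

\section{Related Work}

\paragraph{Planning Loss}
The return decomposition and the bound on $k$-step state distributions that we use come from \citet{jiang2016}, and the policy-dependent action variations from \citet{lefebvre2025}. The upper bound in Thm.~\ref{thm:mdp} is a short refinement of their argument. Tight simulation lemmas in total variation \citep{lobel2024} have a first-order per-step error that grows with the horizon. Changes of measure in Hellinger distance are standard in RL \citep{foster2021}. What Lem.~\ref{lem:sim} adds is a second-moment bound, valid for every history-dependent policy, in terms of the variation of the optimal value.

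\paragraph{Optimal Planning Horizon}
For MDPs, \citet{zurek2024} control the variance of returns by the span of the optimal bias. \citet{zurek2026} prove the sharp average-reward loss $O(\sqrt{\bar\kappa\log(|\mathcal S||\mathcal A|/\alpha)/n})$ for weakly communicating MDPs with span at most $\bar\kappa$, using a horizon of order $\sqrt{n\bar\kappa}$ up to the logarithm. \citet{zurek2025} select the horizon from empirical spans. We borrow the ideas of controlling variance by a span and of calibrating the horizon empirically. On fully observable problems their sample rate is better than Cor.~\ref{cor:samples}. Our lower bound shows that, in the regimes it covers, the extra factor $\sqrt N$ is caused by partial observability.

\paragraph{Partial Observability}
\citet{francois2019} study how compressing histories trades bias against overfitting, and \citet{kara2022} justify finite memory through filter stability. The closest robustness results are those of \citet{demirci2025}. They cover general spaces and are linear in total variation or Wasserstein errors, but their long-run average bounds rest on contraction conditions. We treat finite spaces and need no such condition. \citet{lee2023} and \citet{cai2024} learn episodic POMDPs whose states are revealed during training. They also handle exploration, and their guarantees are polynomial in the episode length. Geometric restart times have been used to link discounted and continuing problems by \citet{xu2022}, who resample the model at those times.

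\section{Conclusion}

We gave the exact form of the structural bound on the planning loss (Thm.~\ref{thm:mdp}) and extended it to POMDPs with an explicit variance term (Thm.~\ref{thm:main}). The matching lower bounds (Thm.~\ref{thm:tight}) give a precise version of the thesis of \citet{lefebvre2025}: under partial observability, shallow planning attains the minimax rate when the agent's memory is shortened with its horizon.

\paragraph{Limitations and Future Work}
Our results are theoretical and assume exact planning in $\Mh$, which is intractable in general. The POMDP bounds use a known reward function, and their constants are not optimized. Thm.~\ref{thm:tight} is tight in $(\beta,\gamma,\bar\kappa,\eta)$, but we do not determine the minimax loss when $\delta_M$ and $\iota_{M,\gamma}$ are also prescribed. Finally, with observed rewards and $H\gg n$, learning during deployment may improve on Cor.~\ref{cor:samples}.

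\appendix

\section{Appendix A: Notation}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\
\hline
$\beta$, $H$&Evaluation discount factor and horizon\\
$\gamma$, $h$&Planning discount factor and horizon\\
$\kappa_{M,\gamma}$, $\iota_{M,\gamma}$&Value variation and cost of forgetting\\
$\delta_M$, $\delta_{M,\gamma}$, $\hat\delta_{M,\gamma}$&Action variations\\
$F(\delta)$&$(\delta/2)/(1-\beta(1-\delta/2))$\\
$\eta$, $\hat\epsilon$&Model accuracy and estimation error\\
$\hat\pi^b$, $\hat\sigma$, $\hat\pi_\gamma$&Initial policy, restart policy, and their combination\\
$\Loss_M(\pi,b)$&Planning loss per step\\
$W(\gamma)$, $W^*$&Worst-case loss of $\hat\pi_\gamma$, and minimax loss\\
\hline
\end{tabular}
\end{center}

\section{Appendix B: Proof of Theorem~\ref{thm:mdp}}

We state two tools of \citet{jiang2016} in a form that allows history-dependent policies.

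\begin{fact}[Return decomposition]\label{fact:dec}
With $G_k=\sum_{j\ge0}\gamma^jr_{k+j}$, we have
$\sum_{t\ge0}\beta^tr_t=G_0+(\beta-\gamma)\sum_{k\ge1}\beta^{k-1}G_k$.
\end{fact}

\begin{proof}
The coefficient of $r_t$ on the right is $\gamma^t+(\beta-\gamma)\sum_{k=1}^t\beta^{k-1}\gamma^{t-k}=\beta^t$.
\end{proof}

\begin{fact}[Coupling]\label{fact:couple}
Run two policies from the same initial law. Suppose that, whenever they are in the same state, the transition laws of their actions are within $\delta$ in $L_1$. Then the runs can be coupled so that
$\sum_{k\ge1}\beta^{k-1}\Prob(S_k\ne S'_k)\le F(\delta)/(1-\beta)$.
\end{fact}

\begin{proof}
Take $S_0=S'_0$. Let each run draw its own observations and actions, and couple the next states maximally. Then $\Prob(S_k\ne S'_k)\le1-(1-\delta/2)^k$. Summing the two geometric series gives the claim.
\end{proof}

\paragraph{Upper Bound}
Let $S_k$ follow $\pi^*_{M,\beta}$ and $S'_k$ follow $\hat\pi$, both from a state $s$. In the first run, $\E G_k\le\E V^*_{M,\gamma}(S_k)$. In the second, $\E G_k=\E V^{\hat\pi}_{M,\gamma}(S'_k)$. Fact~\ref{fact:dec} gives
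\[
V^*_{M,\beta}(s)-V^{\hat\pi}_{M,\beta}(s)\le\hat\epsilon+(\beta-\gamma)\sum_{k\ge1}\beta^{k-1}\E\big[V^*_{M,\gamma}(S_k)-V^{\hat\pi}_{M,\gamma}(S'_k)\big].
\]
The bracket is at most $\hat\epsilon+\kappa'\mathbf 1\{S_k\ne S'_k\}$, both for $\kappa'=\kappa_{M,\gamma}$ and for $\kappa'=hR_{\max}-\hat\epsilon\ge0$. By the triangle inequality, Fact~\ref{fact:couple} applies with $\bar\delta$. This proves both forms of the bound.

\paragraph{Lower Bound}
Let the prescribed values be $\kappa$, $\hat\epsilon$, $2d$ and $2\hat d$, and put $D=\min\{1,d+\hat d\}$. There are three actions and four states $s_0,s_1,s_+,s_-$, of which $s_\pm$ are absorbing. The transition probabilities from $s_0$ are
\[
\begin{array}{c|ccc}
\text{action}&s_+&s_-&s_0\\\hline
1&D&0&1-D\\
2&D-d&D-\hat d&1-2D+d+\hat d\\
3&0&D&1-D
\end{array}
\]
Row~2 is at $L_1$ distance $2d$ from row~1 and $2\hat d$ from row~3. From $s_1$, action~1 leads to $s_+$ with probability $d$ and otherwise to $s_-$. The other actions lead from $s_1$ to $s_-$.

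Fix $0<t<(\beta-\gamma)\kappa dD$ and define the costs
\[
\ell(s,2)=0,\quad\ell(s,3)=(1-\gamma)\hat\epsilon,\quad\ell(s,1)=t\ \ (s\ne s_1),\quad\ell(s_1,1)=\kappa d\,\frac{\beta-\gamma}{1-\beta}.
\]
Let $R(s,a)=\kappa\mathbf 1\{s=s_+\}-\gamma\kappa P(s_+|s,a)-\ell(s,a)$. The model $\Mh$ is the same with $\ell(\cdot,3)=-1$. Adding a common constant makes all rewards nonnegative and changes no value difference, so we omit it. Telescoping gives, for any policy and any discount factor $\beta'$,
\begin{equation}\label{eq:tel}
V^\pi_{M,\beta'}(s)=\kappa\mathbf 1\{s=s_+\}+(\beta'-\gamma)\kappa\sum_{k\ge1}\beta'^{\,k-1}\Prob(S_k=s_+)-\sum_{k\ge0}\beta'^{\,k}\E\,\ell(S_k,A_k).
\end{equation}
At $\beta'=\gamma$, the unique optimal policy always plays $2$ in $M$, and likewise always plays $3$ in $\Mh$. Hence $\kappa_{M,\gamma}$, $\hat\epsilon$ and $\hat\delta_{M,\gamma}$ have the prescribed values.

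For $\beta'\ge\beta$, action~2 is optimal at $s_\pm$ and is always better than action~3. Using action~1 rather than~2 at $s_0$ raises $\Prob(S_1=s_+)$ by $d$, lowers no $\Prob(S_k=s_+)$, and costs at most $t/D$. So action~1 is strictly optimal at $s_0$. At $s_1$, action~1 overtakes action~2 exactly at $\beta'=\beta$. Therefore $\gamma_{Bw}=\beta$, and $\delta_{M,\gamma}=2d$ however the tie at $s_1$ is broken.

Finally, compare the constant policies $1$ and $3$ from $s_0$ in Eq.~\ref{eq:tel}. The planning loss is at least
\[
\kappa\frac{\beta-\gamma}{1-\beta}F(2D)+\frac{(1-\gamma)\hat\epsilon-t}{1-\beta}.
\]
Letting $t\to0$ completes the proof.\hfill$\square$

\section{Appendix C: Proof of Proposition~\ref{prop:bias}}

\paragraph{Preliminaries}
Policies form a countable product of simplices, on which values are continuous. A random initial choice between policies is equivalent to a policy, by Kuhn's theorem. So the set of vectors $(V^\pi_{M,\gamma}(s))_{s\in\mathcal S}$ is compact and convex, and the optima in Def.~\ref{def:pomdp} and~\ref{def:planner} exist. The minimax theorem gives
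\[
0\le\iota_{M,\gamma}=\max_b\Big(\sum_sb(s)V^*_{M,\gamma}(s)-V^*_{M,\gamma}(b)\Big)\le\kappa_{M,\gamma}.
\]

Let $\mathcal F_t$ be generated by $S_t$ and all states, observations and actions before time $t$. Conditionally on $\mathcal F_t$, the future is a run of $M$ from $S_t$ under some policy, obtained by fixing the beginning of the history. We call this the \emph{continuation property}.

Put $\bar V=\max_bV^*_{M,\gamma}(b)$, $\rho=(1-\gamma)\bar V\in[0,1]$ and $y_t=\rho-r_t$. Fix a policy and a prior. Let $b_t$ be the law of $S_t$ given the agent's history before $O_t$, and let $u_t=\bar V-\E V^*_{M,\gamma}(b_t)\in[0,\kappa_{M,\gamma}]$. The Bellman equation gives $\E V^*_{M,\gamma}(b_t)\ge\E r_t+\gamma\E V^*_{M,\gamma}(b_{t+1})$, that is,
\begin{equation}\label{eq:bellman}
\E y_t\ge u_t-\gamma u_{t+1},
\end{equation}
with equality for an optimal policy.

We can now check that $\kappa_{M,\gamma}\le2\kappa_{M,\beta}$, an analogue of Lemma~2 of \citet{wei2020}. For this argument only, define $\rho,y_t,u_t$ with $\beta$ in place of $\gamma$. Then
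\[
\rho h-V^\pi_{M,\gamma}(b)=\sum_t\gamma^t\E y_t\ge u_0-(\beta-\gamma)\sum_t\gamma^tu_{t+1},
\]
with equality for a $\beta$-optimal policy. The right side lies in $[-\kappa_{M,\beta},\kappa_{M,\beta}]$. Minimizing over $\pi$ places $\rho h-V^*_{M,\gamma}(b)$ in that interval for every $b$, as required.

\paragraph{The Bound}
A segment of $\hat\pi_\gamma$ that starts at time $k$ is still running at time $k+j$ with probability $(\gamma/\beta)^j$. Its expected $\beta$-discounted reward is therefore $\beta^k$ times its $\gamma$-value. The restart decision at time $k$ is independent of the current state $S'_k$. Summing over segments gives
\begin{equation}\label{eq:restart}
V^{\hat\pi_\gamma}_{M,\beta}(b)=V^{\hat\pi^b}_{M,\gamma}(b)+(\beta-\gamma)\sum_{k\ge1}\beta^{k-1}\E V^{\hat\sigma}_{M,\gamma}(S'_k).
\end{equation}
Let $S_k$ follow a policy that is $\beta$-optimal for $b$. Fact~\ref{fact:dec} and the continuation property give
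\[
V^*_{M,\beta}(b)\le V^*_{M,\gamma}(b)+(\beta-\gamma)\sum_{k\ge1}\beta^{k-1}\E V^*_{M,\gamma}(S_k).
\]
The leading terms differ by at most $\hat\epsilon$, and
\[
V^*_{M,\gamma}(S_k)-V^{\hat\sigma}_{M,\gamma}(S'_k)\le\kappa_{M,\gamma}\mathbf 1\{S_k\ne S'_k\}+\iota_{M,\gamma}+\hat\epsilon.
\]
Subtract, apply Fact~\ref{fact:couple} with $\delta_M$, and multiply by $1-\beta$.\hfill$\square$

\section{Appendix D: Proof of Lemma~\ref{lem:sim}}

Fix $\pi$ and $b$, and write $\kappa=\kappa_{M,\gamma}$. Let $\E$ and $\widehat\E$ denote expectations in $M$ and $\Mh$. In both models we use $\rho=(1-\gamma)\bar V$, $y_t=\rho-r_t\in[\rho-1,\rho]$ and $Y_m=\sum_{t<m}y_t$.

\paragraph{Second Moment}
Eq.~\ref{eq:bellman} implies $\E y_t\ge u_t-u_{t+1}$. Hence, for every policy, prior and $m\ge0$,
\begin{equation}\label{eq:window}
\E Y_m\ge-\kappa.
\end{equation}
For $t<m$, let $Z_t=\kappa+\E[Y_m-Y_{t+1}\mid\mathcal F_{t+1}]$. Eq.~\ref{eq:window} and the continuation property give $Z_t\ge0$. Eq.~\ref{eq:window} also shows that both $\E Z_t$ and $\kappa$ are at most $2\kappa+\E Y_m$. Since $y_t$ is $\mathcal F_{t+1}$-measurable,
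\[
\E[y_t(Y_m-Y_{t+1})]=\E[y_t(Z_t-\kappa)]\le\rho\,\E Z_t+(1-\rho)\kappa\le2\kappa+\E Y_m.
\]
Expanding $Y_m^2=\sum_{t<m}y_t^2+2\sum_{t<m}y_t(Y_m-Y_{t+1})$, we obtain
\begin{equation}\label{eq:moment}
\E Y_m^2\le m\,(1+4\kappa+2\E Y_m).
\end{equation}

\paragraph{Change of Model}
Let $Q$ and $\widehat Q$ be the laws of $(S_t,O_t,A_t)_{t<m}$ in the two models. They share the prior and the action kernels. Let $\eta_P^2$ and $\eta_O^2$ be the two maxima in the definition of accuracy. Summing out the variables from last to first gives
\[
\sum\sqrt{Q\widehat Q}\ge(1-\eta_P^2/2)^m(1-\eta_O^2/2)^m\ge1-m\eta^2/2,
\]
so $\Hel^2(Q,\widehat Q)\le m\eta^2$. Now write
\[
\widehat Q-Q=2\sqrt Q\Big(\sqrt{\widehat Q}-\sqrt Q\Big)+\Big(\sqrt{\widehat Q}-\sqrt Q\Big)^2.
\]
We apply Cauchy--Schwarz and Eq.~\ref{eq:moment} to the first term, and $|Y_m|\le m$ to the second:
\begin{equation}\label{eq:finite}
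|\widehat\E Y_m-\E Y_m|\le2m\eta\sqrt{1+4\kappa+2\E Y_m}+m^2\eta^2.
\end{equation}

\paragraph{Discounting}
The weights $w_m=(1-\gamma)\gamma^{m-1}$, $m\ge1$, sum to one and satisfy $\sum_mw_mm^2=(1+\gamma)h^2\le2h^2$. Moreover, $\sum_mw_mY_m=\bar V-\sum_t\gamma^tr_t$. Averaging Eq.~\ref{eq:finite} and applying Cauchy--Schwarz again gives
\[
|V^\pi_{\Mh,\gamma}(b)-V^\pi_{M,\gamma}(b)|\le2\sqrt2\,h\eta\sqrt{1+4\kappa+2\big(\bar V-V^\pi_{M,\gamma}(b)\big)}+2h^2\eta^2,
\]
which is the claim.\hfill$\square$

\section{Appendix E: Proof of Lemma~\ref{lem:var}}

If $\eta=0$, then $\hat\epsilon=0$, so assume $z=h\eta>0$. Write $\kappa=\kappa_{M,\gamma}$, $\iota=\iota_{M,\gamma}$ and $K=1+\kappa$. As functions of the prior, let $x^\pi=\bar V-V^\pi_{M,\gamma}$ and $\hat x^\pi=\bar V-V^\pi_{\Mh,\gamma}$. Let $x^*\in[0,\kappa]$ and $\hat x^*$ be their minima over $\pi$.

For $\lambda\in(0,1]$, Lem.~\ref{lem:sim} and the inequality $4z\sqrt a\le\lambda a+4z^2/\lambda$ give
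\begin{equation}\label{eq:linear}
(1-\lambda)x^\pi-\xi\le\hat x^\pi\le(1+\lambda)x^\pi+\xi,
\qquad\xi=\lambda\big(2\kappa+\tfrac12\big)+\frac{4z^2}{\lambda}+2z^2.
\end{equation}
Minimizing over $\pi$ yields
\begin{equation}\label{eq:opt}
|\hat x^*-x^*|\le\lambda\kappa+\xi.
\end{equation}

For the initial policy, $(1-\lambda)x^{\hat\pi^b}(b)\le\hat x^*(b)+\xi\le x^*(b)+\lambda\kappa+2\xi$. Therefore
\[
(1-\lambda)\big(x^{\hat\pi^b}(b)-x^*(b)\big)\le2\lambda\kappa+2\xi.
\]

For the restart policy, let $\sigma=\sigma_{M,\gamma}$, so that $x^\sigma(s)\le x^*(s)+\iota\le2\kappa$ for every $s$. By Eq.~\ref{eq:linear} and~\ref{eq:opt},
\[
\iota_{\Mh,\gamma}\le\max_s\big(\hat x^\sigma(s)-\hat x^*(s)\big)\le\iota+3\lambda\kappa+2\xi.
\]
The same two inequalities then give
\[
(1-\lambda)x^{\hat\sigma}(s)\le\hat x^*(s)+\iota_{\Mh,\gamma}+\xi\le x^*(s)+\iota+4\lambda\kappa+4\xi.
\]
Hence $(1-\lambda)(x^{\hat\sigma}(s)-x^*(s)-\iota)\le6\lambda\kappa+4\xi$. Combining the two cases,
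\[
(1-\lambda)\hat\epsilon\le6\lambda\kappa+4\xi\le14\lambda K+\frac{16z^2}{\lambda}+8z^2.
\]
Choose $\lambda=z/(2z+\sqrt K)$. Then $\frac{\lambda}{1-\lambda}\le z/\sqrt K$, $\frac1{1-\lambda}\le2$ and $\frac1{\lambda(1-\lambda)}\le4+\sqrt K/z$. This gives $\hat\epsilon\le30z\sqrt K+80z^2$.\hfill$\square$

\section{Appendix F: Proofs of Proposition~\ref{prop:fail} and Theorem~\ref{thm:tight}}

The upper bound on $W(\gamma)$ follows from Thm.~\ref{thm:main}, since $F\le1$ and $\iota_{M,\gamma}\le\kappa_{M,\gamma}\le2\bar\kappa$. Taking $h=\min\{H,\sqrt{\bar\kappa}/\eta\}$ then bounds $W^*$, because $\beta-\gamma$ is at most $1/h$ and vanishes when $h=H$. For the lower bounds we give one construction per term.

\subsection{The Term $\eta\sqrt{\bar\kappa}$}

We use Assouad's method \citep[see][]{tsybakov2009}. Let $p=1/(\bar\kappa-1)$, $\nu\in(0,1/2]$ and $\theta\in\{\pm1\}^m$. The POMDP $M_\theta$ has actions $\pm1$ and $2m+3$ states.
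\begin{itemize}
\item The hub $s_0$ moves to the question state $(j,\varsigma)\in\{1,\dots,m\}\times\{\pm1\}$ with probability $p(1+\nu\varsigma\theta_j)/(2m)$. Otherwise it stays in place.
\item From $(j,\varsigma)$, action $\varsigma$ leads to a winning state and the other action leads to a losing state.
\item These two states return to the hub with probability $p$, and otherwise stay in place.
\end{itemize}
The reward is $1$ in the winning state and $0$ elsewhere. The observation is ``hub'', the index $j$, or a symbol shared by the last two states.

Under any prior and policy, the hitting time $\tau$ of the hub satisfies $\E\tau\le1+1/p=\bar\kappa$. Let $\rho_0=(1-\beta)V^*_{M_\theta,\beta}(s_0)\in[0,1]$. Since the agent recognizes the hub,
\[
V^*_{M_\theta,\beta}(b)-V^*_{M_\theta,\beta}(s_0)=\max_\pi\E\sum_{t<\tau}\beta^t(r_t-\rho_0)\in[-\rho_0\bar\kappa,(1-\rho_0)\bar\kappa].
\]
Thus $\kappa_{M_\theta,\beta}\le\bar\kappa$. The same computation justifies the example after Def.~\ref{def:pomdp}.

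\begin{lemma}\label{lem:assouad}
Give a learner $n\ge0$ samples from each transition and observation law, and start it at $s_0$. Suppose that $4\nu^2p(2n+H)\le m$, or that rewards are hidden and $8\nu^2pn\le m$. Then its expected loss is at least $\nu/160$ for some $\theta$.
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly. Let $\tau_i$ and $J_i$ be the time and index of the $i$-th question. Put
\[
u=\frac1{p(H-1)}\le1,\qquad\varphi=\frac{\beta p}{1-\beta+\beta p}=\frac1{1+u},\qquad\psi=\beta\varphi^2.
\]
The waiting times are geometric, so $\E\beta^{\tau_i}=\varphi\psi^{i-1}$, and a win is worth $\varphi/p$ at the time of the question. Answering $-\theta_{J_i}$ rather than $\theta_{J_i}$ lowers the probability of winning by $\nu$. The expected loss is therefore
\begin{equation}\label{eq:assouad}
(1-\beta)\frac{\nu\varphi}{p}\sum_{i\ge1}\E\big[\beta^{\tau_i}\mathbf 1\{A_{\tau_i}\ne\theta_{J_i}\}\big].
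\end{equation}

Condition on the whole observation sequence and on the samples with the signs $\varsigma$ drawn from the hub erased. The law of this information depends neither on $\theta$ nor on the learner. Given it and $\theta$, the signs are independent, and a sign with index $j$ has mean $\nu\theta_j$. The $i$-th answer can use only the sampled signs and, if rewards are observed, the signs of earlier questions. Let $N_i$ count those with index $J_i$. The others are independent of $\theta_{J_i}$.

The two laws of these $N_i$ signs, for $\theta_{J_i}=\pm1$, have Hellinger affinity $(1-\nu^2)^{N_i/2}$. Their total variation distance is thus at most $\sqrt{1-(1-\nu^2)^{N_i}}\le\nu\sqrt{N_i}$. By Jensen's inequality,
\[
\Prob(A_{\tau_i}\ne\theta_{J_i}\mid\tau_i)\ge\tfrac12\Big(1-\nu\sqrt{\E[N_i\mid\tau_i]}\Big).
\]
The indices are uniform, mutually independent and independent of the times. So $\E[N_i\mid\tau_i]\le(2np+i-1)/m$, without the term $i-1$ if rewards are hidden. For $i\le I=\lceil1/u\rceil$ we have $i-1\le pH$, and the error probability is at least $1/4$.

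Eq.~\ref{eq:assouad} is therefore at least
\[
\frac{\nu\varphi^2}{4}\cdot\frac{1-\beta}{p(1-\psi)}\cdot(1-\psi^I).
\]
Here $\varphi\ge1/2$ and $\psi^I\le(1+u)^{-I}\le1/2$. Also $p(1-\psi)\le p(1-\beta+2u)\le5(1-\beta)$, because $pu=(1-\beta)/\beta$ and $\beta\ge1/2$. The product is at least $\nu/160$.
\end{proof}

Take $n=0$, $m=\lceil H\rceil$ and $\nu=\min\{1/2,\eta/\sqrt p\}$. Let $\Mh$ be the model with unbiased signs. It differs from $M_\theta$ only at the hub, where the squared Hellinger distance is at most $p\nu^2\le\eta^2$. The same $\Mh$ is thus $\eta$-accurate for every $\theta$, and Lem.~\ref{lem:assouad} gives
\begin{equation}\label{eq:lb1}
W(\gamma)\ge W^*\ge\tfrac1{320}\min\{1,\eta\sqrt{\bar\kappa}\}.
\end{equation}

\subsection{The Term $\eta^2/(1-\gamma)$}

Consider a machine with a working state $g$, two broken states $+$ and $-$, and two actions $+$ and $-$. It starts at $g$. The reward is $1$ at $g$ and $0$ elsewhere, and the observation only says whether the machine works. In a broken state, the matching action leads to $g$ with probability $1/2$. In every other case a broken state is unchanged. Let $p=\eta^2/2$. The working machine breaks with probability $p$, into $+$ in $M$ and into $-$ in $\Mh$. So $\Mh$ is $\eta$-accurate.

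The state $g$ has the largest optimal value, and uniformly random actions reach it within four expected steps. Hence $\kappa_{M,\beta}\le4$. Always playing $+$ in $M$ has per-step value at least $1-2p$, since a breakdown then lasts two steps on average.

Let $\gamma>0$. In $\Mh$, an agent that has seen the machine work knows the state from then on. At $-$, action $-$ is strictly optimal, because $V^*_{\Mh,\gamma}(-)\le\gamma V^*_{\Mh,\gamma}(g)<V^*_{\Mh,\gamma}(g)$. So $\hat\pi^b$ plays $-$ after every history that has positive probability in $\Mh$, contains ``working'', and ends in ``broken''. The same holds for $\hat\sigma$ from any initial state. Otherwise an optimal continuation would raise one of its values and lower none, contradicting the tie-breaking rule.

Until the machine is first seen working, a segment has the same law in both models. After that, a breakdown followed by any number of unsuccessful actions $-$ has positive probability in $\Mh$. Consequently, in $M$, a breakdown that occurs within a segment lasts at least until the next restart.

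Let $q=(1-\beta)\sum_t\beta^t\Prob(S_t=g)$ be the per-step value of $\hat\pi_\gamma$ in $M$. Splitting the broken times according to the last working time gives
\[
1-q\ge qp\sum_{j\ge1}\beta^j(\gamma/\beta)^j=qp(h-1).
\]
Therefore
\begin{equation}\label{eq:machine}
\Loss_M(\hat\pi_\gamma,g)\ge\frac{p(h-1)}{1+p(h-1)}-2p,
\end{equation}
which also holds trivially for $\gamma=0$. Without restarts, the factor $(\gamma/\beta)^j$ disappears and $H$ replaces $h$. This proves Prop.~\ref{prop:fail}.

Eq.~\ref{eq:machine} implies $W(\gamma)\ge\frac14\min\{1,h\eta^2\}-\frac54\eta^2$, and Eq.~\ref{eq:lb1} implies $\eta^2\le320\,W(\gamma)$. Hence
\begin{equation}\label{eq:lb2}
W(\gamma)\ge c\min\{1,h\eta^2\}.
\end{equation}

\subsection{The Term $(\beta-\gamma)\bar\kappa$}

Let $\Mh=M$ have $k=\lfloor\bar\kappa\rfloor$ absorbing states and $k$ actions, with $R(s,a)=\mathbf 1\{a=s\}$. Each observation reveals the state with probability $1/k$ and is otherwise blank. Waiting for the state to be revealed loses at most $k-1$ in expectation, so $\kappa_{M,\beta}\le\bar\kappa$.

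Under the uniform prior, any policy is correct at time $t$ with probability at most $2(t+1)/k$. Indeed, either the state has been revealed, or it is among the first $t+1$ guesses that the policy makes after blank observations and zero rewards. Each event has probability at most $(t+1)/k$. With $l=\lfloor k/4\rfloor\ge\bar\kappa/8$, we obtain
\[
\iota_{M,\gamma}\ge\tfrac12\sum_{t<l}\gamma^t\ge\tfrac12\cdot\frac{hl}{h+l}\ge\tfrac1{32}\min\{h,\bar\kappa\},
\]
where we used $\gamma^l\le1/(1+l/h)$.

Start from a state that attains the maximum in the definition of $\iota_{M,\gamma}$ for $\hat\sigma$. By Eq.~\ref{eq:restart}, the loss is exactly $(\beta-\gamma)\iota_{M,\gamma}$. If $h\le H/2$, then $(\beta-\gamma)h=1-h/H\ge1/2$. Otherwise $h\ge\bar\kappa/2$. In both cases,
\begin{equation}\label{eq:lb3}
W(\gamma)\ge\tfrac1{64}\min\{1,(\beta-\gamma)\bar\kappa\}.
\end{equation}
Averaging Eq.~\ref{eq:lb1}, \ref{eq:lb2} and~\ref{eq:lb3} completes the proof of Thm.~\ref{thm:tight}.\hfill$\square$

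\section{Appendix G: Proofs of Corollaries~\ref{cor:select} and~\ref{cor:samples}}

\paragraph{Horizon Selection}
Values are Lipschitz in $\gamma$ on $[0,\beta]$, uniformly over policies and priors, so $\hat\gamma$ exists. Eq.~\ref{eq:opt} with $\lambda=1$ gives
\[
1+\kappa_{\Mh,\gamma}\le7(1+\kappa_{M,\gamma})+12h^2\eta^2.
\]
Since $\beta-\gamma\le1/h$, it follows that $U_{\Mh}\le17U_M$. Accuracy is symmetric in the two models, so $U_M\le17U_{\Mh}$ as well. By Thm.~\ref{thm:main},
\[
\Loss_M(\hat\pi_{\hat\gamma},b)\le80\,U_M(\hat\gamma)\le80\cdot17^2\min_\gamma U_M(\gamma).
\]
Let $K_\beta=1+\kappa_{M,\beta}$. If $\eta\le1$, take $h=\min\{H,\sqrt{K_\beta}/\eta\}$. Since $\kappa_{M,\gamma}\le2\kappa_{M,\beta}$, this choice gives $U_M(\gamma)\le5\eta\sqrt{K_\beta}$. If $\eta>1$, the second claim holds because the loss is at most $1$.\hfill$\square$

\paragraph{Finite Samples}
Let $\hat p$ be the empirical law of $n$ independent draws from a law $p$ on $k$ points. Theorem~I.3 of \citet{agrawal2020} states that $\E e^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/n)^{-(k-1)}$ for $0\le t<n$. Take $t=n/2$ and use Markov's inequality together with $\Hel^2\le\mathrm{KL}$. For $k\le N$, this gives
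\[
\Hel^2(\hat p,p)\le\tfrac2n\big(N+\ln(1/\alpha')\big)
\]
with probability at least $1-\alpha'$. There are at most $2N|\mathcal A|$ laws to estimate. By a union bound, $\Mh$ is $\eta$-accurate with probability at least $1-\alpha$, and Cor.~\ref{cor:select} gives the upper bound.

For the lower bound, apply Lem.~\ref{lem:assouad} with $m=\lfloor(N-3)/2\rfloor\ge N/6$ and $\nu=\frac12\min\{1,\sqrt{m/(3pn)}\}$. Its hypothesis holds when rewards are hidden or $H\le n$. Since $1/p\ge\bar\kappa/2$, the expected loss is at least $\frac1{1920}\min\{1,\sqrt{\bar\kappa N/n}\}$.\hfill$\square$

\end{document}
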